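# Limit Sets of Modified Updates for NMF and the Smoothness of the Auxiliary Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—Takahashi, Katayama and Takeuchi gave conditions on an auxiliary function under which every limit point of the modified update for nonnegative matrix factorization (NMF) is stationary. We ask which limit sets these conditions allow, and how smooth the auxiliary function must be to force a single limit. We treat positive data and analytic entrywise errors with positive second derivative. Consider an interior stationary point at which this derivative is also positive on a logarithmic scale. We prove that an $\alpha$-Hölder derivative of the auxiliary function forces convergence near this point if and only if $\alpha$ exceeds its one-sided Łojasiewicz exponent. When the inner dimension equals the rank of the data, the threshold at interior exact factorizations is $1/2$, and for $\alpha=1/2$ every continuum of such factorizations is a limit set. We also give a rational multiplicative update that satisfies the original conditions and has nonconvergent orbits.

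## 1. Introduction

Multiplicative updates for NMF are obtained by minimizing an auxiliary function that lies above the error function [1, 2]. Gillis and Glineur [3] modified them by keeping all entries above a constant $\epsilon>0$. Extending [4], Takahashi, Katayama and Takeuchi [5] found conditions on the auxiliary function under which the modified update has convergent subsequences, all with stationary limits. Conclusions of the same type appear in [6–8].

In this paper, we ask whether the passage to subsequences in [5] is really needed for the standard error functions, and what must be added to remove it.

Known results leave a gap here. For analytic objectives, the Łojasiewicz inequality gives convergence of the whole sequence when the decrease dominates the squared step and the step dominates the gradient [9, 10]. This approach has been applied to majorization methods [11], and recently to joint majorization updates for nonnegative tensors [12]. The two estimates are usually derived from strong convexity and a Lipschitz derivative, neither of which is assumed in [5]. On the negative side, the nonconvergent examples in [9, 13] rely on specially constructed non-analytic objectives. Boyles' example [14] neither optimizes its surrogate exactly nor has stationary limit points.

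We show that convergence can fail under the conditions of [5] for ordinary errors, including Euclidean distance and I-divergence. At interior stationary points that satisfy one further inequality, we determine exactly which Hölder exponents of the auxiliary function's derivative exclude this failure. The inequality always holds for I-divergence and at exact factorizations. The convergence proof adapts the method of [9, 10]. The main contribution is the matching construction, which includes the critical exponent.

## 2. NMF and Admissible Auxiliary Functions

Let $X$ be a positive $m\times n$ matrix, let $1\le r<\min\{m,n\}$, and fix $\epsilon>0$. We write $p=(W,H)$ for a pair of positive matrices of sizes $m\times r$ and $r\times n$. The set of pairs whose entries are all at least $\epsilon$ is denoted by $F_\epsilon$. We minimize

$$D(W,H)=\sum_{ij}\phi_{ij}\big((WH)_{ij}\big)$$

over $F_\epsilon$, under the following standing assumption.

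**Assumption 1** Each $\phi_{ij}$ is real analytic on $(0,\infty)$, with $\phi_{ij}''>0$ and $\phi_{ij}'(X_{ij})=0$.

Among the errors listed in [2, 5], this covers Euclidean distance, I-divergence, the Beta-divergences between these two, dual I-divergence, the Alpha-divergences and the Log-Quad cost. The sublevel sets of $D$ in $F_\epsilon$ are compact.

Let $\nabla^\epsilon D$ be obtained from $\nabla D$ by setting to zero each positive component whose variable equals $\epsilon$. A point of $F_\epsilon$ is *stationary* if $\nabla^\epsilon D=0$ there. It is *interior* if all its entries exceed $\epsilon$.

We call $\bar D(p,\tilde p)$ an *admissible* auxiliary function if it satisfies the conditions of [5], which are as follows.

1. For all positive $p$ and $\tilde p$, we have $\bar D(p,\tilde p)\ge D(p)$ and $\bar D(p,p)=D(p)$.
2. The partial derivatives of $\bar D$ with respect to the entries of $p$ exist, and agree with those of $D$ at $p=\tilde p$.
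3. For $\tilde p=(\widetilde W,\widetilde H)$, we have $\bar D((W,\widetilde H),\tilde p)=\sum_{ik}u_{ik}(W_{ik},\tilde p)$. Each $u_{ik}(\cdot,\tilde p)$ is strictly convex on $(0,\infty)$ and has a minimizer $f_{ik}(\tilde p)$.
4. Each $f_{ik}$ is continuous. For every $\epsilon'>0$, there are $C>0$ and $\nu<1$ with $f_{ik}(\tilde p)\le C\widetilde W_{ik}^{\nu}$ on $F_{\epsilon'}$.
5. Conditions 3 and 4 also hold for $H$, with summands $v_{kj}$ and minimizers $g_{kj}$.

The minimizers are called explicit in [5]. We attach no formal meaning to this word, but they are rational functions in Theorem 3 below. The modified update generates $p^{(l)}=(W^{(l)},H^{(l)})$ from $p^{(0)}\in F_\epsilon$ by

$$W^{(l+1)}_{ik}=\max\big(\epsilon,f_{ik}(W^{(l)},H^{(l)})\big),\qquad H^{(l+1)}_{kj}=\max\big(\epsilon,g_{kj}(W^{(l+1)},H^{(l)})\big).\tag{1}$$

The *limit set* of this sequence is the set of its subsequential limits. By [5, Theorem 1], it is nonempty and consists of stationary points.

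Auxiliary functions can be constructed one factor at a time. Suppose that $U(W)$ and $V(H)$ are separable majorants of $D(W,\widetilde H)$ and $D(\widetilde W,H)$, both tangent at $\tilde p$. Then

$$\bar D(p,\tilde p)=D(W,H)+\big[U(W)-D(W,\widetilde H)\big]+\big[V(H)-D(\widetilde W,H)\big]\tag{2}$$

satisfies Conditions 1 and 2, and its two slices are $U$ and $V$.

The standard choice comes from Jensen's inequality. With $\widetilde Y=\widetilde W\widetilde H$, it is

$$u_{ik}(x,\tilde p)=\sum_j\frac{\widetilde W_{ik}\widetilde H_{kj}}{\widetilde Y_{ij}}\,\phi_{ij}\Big(\frac{\widetilde Y_{ij}\,x}{\widetilde W_{ik}}\Big).\tag{3}$$

Its minimizer lies between the least and greatest of the numbers $X_{ij}\widetilde W_{ik}/\widetilde Y_{ij}$, each of which is at most $X_{ij}/\widetilde H_{kj}$. Hence (3) is admissible with $\nu=0$. For Euclidean distance and I-divergence, it gives the updates of Lee and Seung.

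## 3. Limit Sets of Modified Update Rules

Our results compare the regularity of $\bar D$ with the flatness of $D$.

**Definition 1** Let $0<\alpha\le1$. An admissible auxiliary function is *$\alpha$-smooth* if every summand $u=u_{ik}$ or $v_{kj}$ has the following properties. Both $u$ and $u'=\partial u/\partial x$ are continuous in $(x,\tilde p)$, and on each compact set of positive arguments there is $L$ such that

$$|u'(x,\tilde p)-u'(x',\tilde p)|\le L|x-x'|^\alpha .$$

Let $p^*$ be stationary. By the Łojasiewicz inequality in the form of [15, Theorem 3.1], there are $\theta\in(0,1)$ and $C$ such that

$$|D(p)-D(p^*)|^\theta\le C\|\nabla^\epsilon D(p)\|\tag{4}$$

for all $p\in F_\epsilon$ near $p^*$. In particular, all nearby stationary points have the same error.

**Definition 2** The *one-sided Łojasiewicz exponent* $\theta(p^*)$ is the infimum of the $\theta>0$ for which (4) holds, with some $C$, at all $p\in F_\epsilon$ near $p^*$ with $D(p)>D(p^*)$.

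Thus $\theta(p^*)<1$. At an interior point, varying a single entry shows that $\theta(p^*)\ge1/2$. Our main theorem is the following.

**Theorem 1** Let $p^*=(W^*,H^*)$ be stationary, and let $0<\alpha\le1$.

(a) Suppose that $\alpha>\theta(p^*)$. If a sequence generated by an $\alpha$-smooth admissible auxiliary function has $p^*$ as a limit point, then it has finite length and converges to $p^*$.

(b) Suppose that $\alpha\le\theta(p^*)$ and that $p^*$ is interior. If $\alpha>1/2$, suppose also that

$$y\,\phi_{ij}''(y)+\phi_{ij}'(y)>0\quad\text{at }y=(W^*H^*)_{ij},\ \text{for all }i,j.\tag{5}$$

Then every neighborhood of $p^*$ contains a limit point of a nonconvergent sequence generated by some $\alpha$-smooth admissible auxiliary function.

The proofs of all statements in this section are given in Section 4.

If $\alpha>\theta(p^*)$, the same inequality holds at all nearby stationary points. So (a) and (b) form an exact dichotomy at interior points satisfying (5). For I-divergence, the left side of (5) equals $1/y$. For Euclidean distance, (5) says that $W^*H^*>X/2$. For every error function, it holds when $W^*H^*=X$.

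Since (3) is $1$-smooth, part (a) includes convergence of the whole sequence for the usual modified updates. At $\alpha=1/2$, by contrast, the limit set can be prescribed.

**Theorem 2** Let $(W^*,H^*)$ be an interior stationary point. Put $\pi(A)=(W^*A,A^{-1}H^*)$, and let $\Omega$ be the set of invertible $r\times r$ matrices $A$ for which $\pi(A)$ is interior. For every nonempty connected set $\mathcal C\subset\Omega$, there are a $1/2$-smooth admissible auxiliary function and a nonempty open set of initial points for which the limit set is the closure of $\pi(\mathcal C)$.

**Corollary 1** Let $p^*$ be interior, with $W^*H^*=X$.

(a) If $\operatorname{rank}X=r$, then $\theta(p^*)=1/2$. A set of interior exact factorizations of $X$ is then the limit set of some admissible update if and only if it is nonempty, compact and connected.

(b) Suppose that $D$ is Euclidean distance, that two columns of $W^*$ are equal, and that the corresponding rows of $H^*$ are equal. Then $\theta(p^*)=3/4$.

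Thus a duplicated component raises the threshold from $1/2$ to $3/4$.

The auxiliary functions in Theorems 1(b) and 2 are tailored to the instance. Nonconvergence also occurs for a fixed closed formula.

**Theorem 3** For Euclidean distance, the rule

$$W_{ik}\leftarrow\max\Big(\epsilon,\ W_{ik}\frac{R_{ik}^2}{1+(R_{ik}-1)^2}\Big),\qquad R_{ik}=\frac{(XH^T)_{ik}}{(WHH^T)_{ik}},\tag{6}$$

together with its counterpart for $H$, comes from an admissible auxiliary function.

Let all entries of $X$, $W^{(0)}$ and $H^{(0)}$ equal $r$, $1$ and $6/5$, respectively. Let $\epsilon<1$ be a fraction with even numerator and odd denominator. Then the limit set consists of all pairs of constant matrices whose entries $w,h\ge\epsilon$ satisfy $wh=1$.

## 4. Proofs

Norms are Euclidean unless indicated otherwise. We write $x\asymp y$ when $x/y$ lies between two positive constants. The constant $C$ may change from line to line.

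### 4.1. Proof of Theorem 1(a)

The error is nonincreasing, so all entries remain in some interval $[\epsilon,B]$. Put $\delta_l=D(p^{(l)})-D(p^{(l+1)})$ and $\beta=\alpha/(1+\alpha)$. We first show that

$$\|p^{(l+1)}-p^{(l)}\|+\|\nabla^\epsilon D(p^{(l+1)})\|\le C\delta_l^{\beta}.\tag{7}$$

Consider an entry that moves from $w$ to $w+d$. Let $u$ be its summand, and put $g=u'(w)$. No summand increases, so $0\le u(w)-u(w+d)\le\delta_l$. By majorization, moving this entry alone does not increase $D$. The second derivative of $D$ in a single entry is at least some $\mu>0$ on the region considered. Hence $gd+\mu d^2/2\le0$, and $|d|\le2|g|/\mu$.

Let $L$ be a Hölder constant for arguments in $[\epsilon/2,B+\epsilon]$. Enlarge it so that $x=(|g|/2L)^{1/\alpha}$ is always at most $\epsilon/2$. Within distance $x$ of $w$, we have $|u'-g|\le|g|/2$. There are two cases.

- If $w-x\operatorname{sign}g\ge\epsilon$, comparison with this point gives $\delta_l\ge|g|x/2$. Therefore $|g|+|d|\le C\delta_l^\beta$.
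- Otherwise $g>0$ and $w+d=\epsilon$. Then $\delta_l\ge g|d|/2\ge L|d|^{1+\alpha}$, so again $|d|\le C\delta_l^\beta$.

This bounds the first term of (7). At $p^{(l+1)}$, the partial derivative for our entry differs from $g$ by $O(\delta_l^\beta)$. In the second case, only its negative part enters $\nabla^\epsilon D$. This proves (7).

The numbers $E_l=D(p^{(l)})-D(p^*)$ decrease to zero. If one of them vanishes, the sequence is eventually constant by (7). Otherwise, choose $\theta\in(\theta(p^*),\alpha)$ and a ball around $p^*$ in which the one-sided form of (4) holds.

If $p^{(l+1)}$ lies in this ball and $E_{l+1}\ge E_l/2$, then $E_l^\theta\le C\delta_l^\beta$. Thus

$$\delta_l^\beta=\delta_l(\delta_l^\beta)^{-1/\alpha}\le C\delta_lE_l^{-\theta/\alpha}\le C\big(E_l^{1-\theta/\alpha}-E_{l+1}^{1-\theta/\alpha}\big).$$

If $E_{l+1}<E_l/2$, then $\delta_l^\beta\le C(E_l^\beta-E_{l+1}^\beta)$.

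So the distance traveled after time $l$, for as long as the sequence remains in the ball, is at most $C(E_l^{1-\theta/\alpha}+E_l^\beta)$. Individual steps tend to zero by (7). Taking $l$ large with $p^{(l)}$ close to $p^*$, we see that the sequence never leaves the ball and has finite length. □

### 4.2. Two Lemmas

Fix $B>\epsilon$ and $\alpha,c\in(0,1]$. Consider a step from $(W,H)$ to $(W+d,H)$, with all entries of both points in $(\epsilon,B)$. Put $g=\nabla_WD(W,H)$, and index the entries by $e$. The *box* of the step is the set of matrices $t$ with each $t_e$ between $0$ and $d_e$.

We call the step *$(\alpha,c)$-firm of size* $s\in(0,1]$ if

$$g_ed_e<0\quad\text{and}\quad |g_e|,|d_e|\in[cs,s/c]\qquad\text{for all }e,\tag{8}$$

$$D(W+t,H)\le D(W,H)-cs^{1/\alpha}\|t\|_1\qquad\text{for all }t\text{ in the box}.\tag{9}$$

Here $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. Firm steps in $H$ are defined in the same way.

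**Lemma 1** Let $z_0,z_1,\dots$ be joined by alternating steps in $W$ and $H$, beginning with $W$. Suppose that all steps are $(\alpha,c)$-firm, with sizes tending to zero. Then some $\alpha$-smooth admissible auxiliary function gives $p^{(l)}=z_{2l}$ for all $l\ge1$, whenever $p^{(0)}$ is sufficiently close to $z_0$.

**Proof** By (2), it suffices to treat $W$.

*Step 1: a barrier.* Let $I=[\epsilon/2,2B]$, and let $J=[1/B_1,B_1]$ contain $I$ in its interior. For $x>0$, let $M(x)$ be the maximum of $1+D(Z,H)-D(W,H)$ over all $(W,H)$ with entries in $I$ and all $Z$ with $|\log Z_e|\le|\log x|$. The function $M$ is locally bounded. So there is a convex $C^2$ function $b\ge0$ on $(0,\infty)$ that vanishes on $I$, exceeds $M$ outside $J$, and tends to infinity at both ends.

For base points $(W,H)$ with entries in $I$, we use functions of the form

$$U(W+t)=D(W,H)+\sum_e\big[h_e(t_e)+b(W_e+t_e)\big].\tag{10}$$

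If $\sum_eh_e\ge-1$, majorization is automatic when $W+t$ has an entry outside $J$. For the remaining points, fix $L\ge1$ such that the first-order Taylor remainder of $D(\cdot,H)$ is at most $L$ times the squared displacement.

For large $\Lambda$, the choice $h_e(t)=g_et+\Lambda|t|^{1+\alpha}$ gives a tangent majorant at every such base point. Call it $U^\circ$.

*Step 2: a majorant for one firm step.* We describe $h=h_e$ when $d=d_e>0$ and $g=g_e<0$. The other case is its reflection. Set

$$h(t)=\Lambda\big[(t_0-t)_+^{1+\alpha}-t_0^{1+\alpha}\big]+\eta\big[(t-d)^2-d^2\big]+\Lambda(t-d)_+^{1+\alpha},$$

where $\eta=s^{1/\alpha}/\Lambda$ and $t_0$ solves $\Lambda(1+\alpha)t_0^\alpha+2\eta d=|g|$.

For large $\Lambda$, (8) gives $2\eta d\le|g|/2$ and $0<t_0\le s^{1/\alpha}/(c\Lambda)<d$. Thus $h$ is strictly convex and $C^1$, with $h(0)=0$, $h'(0)=g$ and $h'(d)=0$. Moreover,

$$h(t)\ge-Cs^{1+1/\alpha}/\Lambda+\Lambda\operatorname{dist}(t,[0,d])^{1+\alpha}.\tag{11}$$

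The constants in this step are independent of $\Lambda$ and of the particular firm step.

Put $c_1=c/(4L)$. We claim that $h(t)\ge gt+Lt^2$ for $|t|\le c_1s$. Indeed, $h''\ge2L$ on $[-1,t_0)$ when $\Lambda$ is large. On $[t_0,c_1s]$, we have $h'(t)\ge-|g|/2\ge g+2Lt$. Hence (10) majorizes $D(\cdot,H)$ when $\|t\|_\infty\le c_1s$.

Now let $\|t\|_\infty>c_1s$, with the entries of $W+t$ in $J$. Let $t^\circ$ be the projection of $t$ onto the box, and put $\delta=\|t-t^\circ\|_\infty$. The gradient with respect to $W$ is $O(s)$ on the box. So (9) gives

$$D(W+t,H)-D(W,H)\le-cs^{1/\alpha}\|t^\circ\|_1+C(s\delta+\delta^2)\le-c_2s^{1+1/\alpha}+C\delta^{1+\alpha}$$

for some $c_2>0$. If $\delta\le c_1s/2$, the last inequality follows from $\|t^\circ\|_1\ge c_1s/2$ and Young's inequality. Otherwise it follows from $s^{1+1/\alpha}\le s^2\le C\delta^2$ and the boundedness of $\delta$.

By (11), one sufficiently large $\Lambda$ therefore makes (10) a majorant for every firm step. Its minimizer is $W+d$.

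*Step 3: gluing.* The values $D(z_q)$ strictly decrease. Around the points $z_{2l}$, we can therefore choose disjoint closed balls whose radii tend to zero and which miss the limit set of $(z_q)$.

Make each ball so small that, from any of its points, the step to the $W$-component of $z_{2l+1}$ is $(\alpha,c/2)$-firm. This is possible because no $d_e$ vanishes and

$$\frac{D(W+t,H)-D(W,H)}{\|t\|_1}=\Big\langle\int_0^1\nabla_WD(W+xt,H)\,dx,\ \frac{t}{\|t\|_1}\Big\rangle.$$

Writing $t_e=x_ed_e$ with $x_e\in[0,1]$, the right side is continuous in $(W,H,d)$, uniformly in $(x_e)\ne0$.

Apply Step 2 with $c/2$ to obtain majorants $U^l$ on these balls, using the same $\Lambda$ as for $U^\circ$. Take continuous cutoffs $\chi_l$ of the base point, with values in $[0,1]$, supported in the balls and equal to $1$ near their centers. Put

$$U^*=U^\circ+\sum_l\chi_l(U^l-U^\circ).$$

As $s\to0$, the quantities $g,d,t_0,\eta$ tend to zero. Hence the summands of $U^l-U^\circ$ and their derivatives tend to zero locally uniformly. It follows that the summands of $U^*$ and their derivatives are jointly continuous, also where the balls accumulate. Their Hölder constants are locally uniform because $\Lambda$ is fixed.

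Finally, use another cutoff to combine $U^*$ with (3). Keep $U^*$ when all entries of the base point lie in $[\epsilon,B]$, and keep (3) when some entry lies outside the interior of $I$.

Each resulting summand is a convex combination of strictly convex functions that have minimizers, so it has a unique minimizer. Joint continuity of its derivative makes this minimizer continuous. Condition 4 holds with $\nu=0$, since (3) was changed only on a compact set of base points. The required steps are taken near every $z_{2l}$. □

The next lemma supplies firm steps by placing $W$ and $H$ at staggered positions along a curve. The idea is related to Garabedian's view of over-relaxation as a damped wave equation [16].

A *leg* is a $C^3$ curve $p(\tau)=(W(\tau),H(\tau))$ with entries in $(\epsilon,B)$ and with the following properties. Its first three derivatives are bounded by a constant $B_2$. For some sign $\sigma$, all entries of $\sigma W'$ and $-\sigma H'$ are at least $1/B_2$. Its row and column *descent rates* are

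$$P_i=-\sum_kW'_{ik}\frac{\partial D}{\partial W_{ik}}(p(\tau)),\qquad P^j=-\sum_kH'_{kj}\frac{\partial D}{\partial H_{kj}}(p(\tau)).$$

**Lemma 2** There is $K$, depending only on $D,\epsilon,B,B_2$, with the following property. Suppose that $0<s\le1/K$ and $\|\nabla D(p(\tau))\|\le s/K$. Hold $H=H(\tau)$ fixed.

(a) (Landing) Every step from within $s/K$ of $W(\tau-s)$ to within $s/K$ of $W(\tau)$, with entries in $(\epsilon,B)$, is firm of size $s$ for every $\alpha\le1$.

(b) (Leap) If $|s'-s|\le s/K$, the step from $W(\tau-s)$ to $W(\tau+s')$ lowers the error of row $i$ by

$$(s+s')\big[P_i(\tau)+\kappa_i(s-s')+O(s^2)\big],\qquad\kappa_i\asymp1.\tag{12}$$

If every bracket is at least $c_0s^{1/\alpha}$, this step is firm of size $s$ with exponent $\alpha$.

The constants in (12) depend only on $D,\epsilon,B,B_2$. The firmness constant may also depend on $c_0>0$. The same statements hold for steps in $H$.

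**Proof** Let $F$ be the error of row $i$ as a function of that row of $W$. Let $Q$ be its Hessian at $W_i(\tau)$, and put $v=W_i'(\tau)$. Every entry $Q_{kk'}=\sum_j\phi_{ij}''H_{kj}H_{k'j}$ is $\asymp1$. Within distance $O(s)$ of $W_i(\tau)$, we have

$$\nabla F(z)=Q(z-W_i(\tau))+O(s/K).$$

The row starts at $w=W_i(\tau)-sv+O(s/K)$ and moves by $d=\omega sv+O(s/K)$. Here $\omega=1$ for a landing and $\omega=2$ for a leap. Thus $\nabla F(w)=-sQv+O(s/K)$, which gives (8) for large $K$.

For a nonempty set $S$ of coordinates, let $d_S$ equal $d$ on $S$ and zero elsewhere, and define $v_S$ likewise. Then

$$F(w+d_S)-F(w)=-\omega s^2\,v_S^TQ\Big(v-\frac\omega2v_S\Big)+O(s^2/K).$$

The entries of $v$ have a common sign. For large $K$, the right side is therefore at most a negative constant times $s^2$, unless $\omega=2$ and $S$ contains every coordinate. In that case, Taylor's formula for $\psi(x)=F(W_i(\tau+x))$ gives (12), with $2\kappa_i=\psi''(0)=v^TQv+O(s/K)$.

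Consequently, for small $c$, the function $F(w+t)-F(w)+cs^{1/\alpha}\|t\|_1$ is nonpositive at every vertex of the row's box. It is convex, so it is nonpositive on the whole box. Summing over the rows gives (9). □

To *follow a leg* on a grid $\tau_0<\tau_1<\cdots$ means to take the leaps

$$(W(\tau_0),H(\tau_1))\to(W(\tau_2),H(\tau_1))\to(W(\tau_2),H(\tau_3))\to\cdots,$$

or the same leaps with the roles of $W$ and $H$ exchanged.

### 4.3. Proof of Theorem 2

The set $\pi(\Omega)$ is bounded, because the product is fixed and all entries exceed $\epsilon$. Also $\nabla D=0$ on this set, since $D(WA,A^{-1}H)=D(W,H)$.

Let $G$ have entries in $[1,3]$. While $Ae^{\sigma\tau G}$ remains in $\Omega$, the curve $\pi(Ae^{\sigma\tau G})$ satisfies $W'=\sigma WG$ and $H'=-\sigma GH$. These curves are therefore legs with common constants and zero descent rates.

For small $\tau>0$, the matrices $Ae^{\tau G_1}e^{-\tau G_2}$ fill a neighborhood of $A$ as $G_1$ and $G_2$ vary. Legs can also be reversed. Hence any two points of a connected open subset of $\Omega$ can be joined within it by finitely many such curves.

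For each integer $q\ge1$, let $\Omega_q$ be the component containing $\mathcal C$ of the open set

$$\{A\in\Omega:\operatorname{dist}(\pi(A),\pi(\mathcal C))<1/q\}.$$

Fix $A_0\in\mathcal C$. In $\Omega_q$, choose a nontrivial closed chain of legs based at $A_0$ whose image passes within $1/q$ of every point of $\pi(\mathcal C)$. Concatenating these chains gives a path whose limit set is the closure of $\pi(\mathcal C)$.

Follow each leg on a grid whose successive spacings satisfy $s'=s/(1+Ms)$. For a large fixed $M$ and all sufficiently small $s$, each bracket in (12) is at least $s^2$. The leaps are therefore uniformly firm with $\alpha=1/2$.

If the first spacing is $s_1$, the $t$-th is $s_1/(1+M(t-1)s_1)$. The sum of these spacings diverges. Each partial sum is continuous in $s_1$ and tends to zero with $s_1$. Hence there are arbitrarily small values of $s_1$ for which the grid ends exactly at the end of the leg.

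At that end the state is, say, $(W(\tau-s),H(\tau))$, and the next leg $\hat p$ has $\hat p(0)=p(\tau)$. Choose its first spacing $\hat s$ so small that moving $W$ to $\widehat W(\hat s)$ is a landing. The new state is $(\widehat W(\hat s),\widehat H(0))$, from which we follow the next leg.

Let the first spacings tend to zero. The resulting sequence then has the same limit set as the path, and Lemma 1 completes the proof. □

### 4.4. Proof of Theorem 1(b)

For $\alpha\le1/2$, apply Theorem 2 to a short interval of scalar matrices around the identity. We may thus assume $\alpha>1/2$. Write $D^*=D(p^*)$.

*Step 1: an arc with small gradient.* Take an arbitrarily small closed ball around $p^*$. We may assume that it consists of interior points satisfying (5), and that all its stationary points have error $D^*$.

Let $T$ be the set of points in the ball with $D>D^*$ that minimize $\|\nabla D\|$ on their level set within the ball. This is the talweg construction; see [17]. The set $T$ is subanalytic, and its closure contains a point $q$ with $D(q)=D^*$.

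The curve selection lemma [18] states that a point in the closure of a subanalytic set is the origin of an analytic arc that lies in the set for positive parameter values. We obtain an analytic arc $\gamma(a)=(W_a,H_a)$ with $\gamma(0)=q$ and $\gamma(a)\in T$ for small $a>0$. For some integers $N$ and $N_1$,

$$D(\gamma(a))-D^*\asymp a^N,\qquad\|\nabla D(\gamma(a))\|\asymp a^{N_1}.$$

The arc meets every level slightly above $D^*$. By the definition of $T$, it follows that $N_1/N\ge\theta(p^*)\ge\alpha>1/2$. In particular, $q$ is stationary. The chain rule gives $N_1\le N-1$. It suffices to construct an auxiliary function that is $N_1/N$-smooth.

*Step 2: equalizing the descent rates.* Lemma 2 requires a decrease in every row and column. We arrange this by a small diagonal scaling.

For $\xi\in\mathbb R^m$ and $\zeta\in\mathbb R^n$, put $\Xi=\operatorname{diag}(e^{\xi_i})$ and $Z=\operatorname{diag}(e^{\zeta_j})$. Let $\rho_i$ and $\rho^j$ be the derivatives of $D(\Xi W_a,H_aZ)$ with respect to $\xi_i$ and $\zeta_j$. At the same point, define

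$$b_i=\sum_k\Big(\Xi\frac{dW_a}{da}\Big)_{ik}\frac{\partial D}{\partial W_{ik}},\qquad b^j=\sum_k\Big(\frac{dH_a}{da}Z\Big)_{kj}\frac{\partial D}{\partial H_{kj}}.$$

For each $\sigma=\pm1$, consider the following equations in $(\xi,\zeta,P)$:

$$-\sigma\rho_i+ab_i=P,\qquad\sigma\rho^j+ab^j=P,\qquad\sum_i\xi_i=\sum_j\zeta_j.\tag{13}$$

At $a=0$, zero is a solution. With $Y=W_0H_0$, the Hessian with respect to $(\xi,\zeta)$ there is the quadratic form

$$\sum_{ij}\big(Y_{ij}^2\phi_{ij}''(Y_{ij})+Y_{ij}\phi_{ij}'(Y_{ij})\big)(\xi_i+\zeta_j)^2.$$

By (5), its kernel is spanned by $(\mathbf 1,-\mathbf 1)$.

The identity $\sum_i\rho_i=\sum_j\rho^j$ holds everywhere. Adding the first $m+n$ equations of the homogeneous linearization of (13) therefore gives $P=0$. Then $(\xi,\zeta)$ lies in the above kernel, and the last equation makes it zero. So the linearization is invertible.

The implicit function theorem gives analytic solutions $\xi(a),\zeta(a),P(a)$. They are $O(a^{N_1})$, because this is the size of the residual of (13) at $(\xi,\zeta,P)=0$.

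Now consider the curves

$$p(\tau)=\big(e^{\lambda}\Xi(a)W_a,\ e^{-\lambda}H_aZ(a)\big),\qquad a=a_0e^{-\tau},\quad\frac{d\lambda}{d\tau}=\sigma,\quad|\lambda|\le2\ell.\tag{14}$$

For small $\ell$ and $a_0$, they are interior. They are legs with common constants, since $W'=\sigma W+O(a)$ and $H'=-\sigma H+O(a)$. Along them, $\nabla D$, $d\xi/d\tau$ and $d\zeta/d\tau$ are all $O(a^{N_1})$.

The descent rates do not depend on the value of $\lambda$. By (13), they are

$$P_i=P-\rho_i\frac{d\xi_i}{d\tau}=P+O(a^{2N_1}),\qquad P^j=P-\rho^j\frac{d\zeta_j}{d\tau}=P+O(a^{2N_1}).$$

Their sum is $-dD(p(\tau))/d\tau$. Now $D(p(\tau))=D(\gamma(a))+O(a^{2N_1})$ is analytic in $a$, and $2N_1>N$. Hence this sum is $\asymp a^N$, and

$$P_i\asymp a^N,\qquad P^j\asymp a^N\qquad\text{for all }i,j.\tag{15}$$

*Step 3: moving back and forth.* Choose constants $A_1\gg A_2\gg K$, and then take $a_0$ sufficiently small. Starting from $\lambda=0$, follow (14) on the grid

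$$\tau_{t+1}=\tau_t+S(\tau_t),\qquad S=A_1a^{N_1}A_2^{\sigma\lambda/\ell}.$$

The gradient condition of Lemma 2 holds because $A_1/A_2$ is large. Since $|dS/d\tau|\le CS$, successive spacings satisfy $s'-s=O(s^2)=o(a^N)$. By (15), every bracket in (12) is $\asymp a^N\asymp s^{N/N_1}$. Thus the leaps are uniformly firm with exponent $N_1/N$.

At the first grid point $\tau$ with $\sigma\lambda\ge\ell$, switch to the leg $\hat p$ with the opposite sign and the same current values of $a$ and $\lambda$. Then $\|\hat p(\tau)-p(\tau)\|=O(a^{N_1})$, with a constant independent of $A_1$ and $A_2$.

Suppose that the state is $(W(\tau-s),H(\tau))$; the other case is symmetric. Put $s_1=A_1a^{N_1}$, and let $s_2$ be the value of $S$ on the new leg at time $\tau+s_1$. Uniformly as $a_0\to0$,

$$s=(1+o(1))A_2s_1,\qquad s_2=(1+o(1))s_1/A_2.$$

First move $W$ to $\widehat W(\tau+s_1)$. This is a landing of size $s$ on the old leg. Next move $H$ to $\widehat H(\tau+s_1+s_2)$. This is a landing of size $s_1$ on the new leg. We can now follow the new leg and repeat the procedure.

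The spacings are bounded below on bounded intervals of $\tau$. Therefore $\tau\to\infty$ and $a\to0$, while $\lambda$ crosses $[-\ell,\ell]$ infinitely often. The limit set is

$$\{(e^\lambda W_0,e^{-\lambda}H_0):|\lambda|\le\ell\},$$

which is an arc through $q$. Lemma 1 completes the proof. □

### 4.5. Proof of Corollary 1

(a) Near $p^*$, multiplication is a submersion onto the manifold of matrices of rank $r$. On this manifold, $\sum_{ij}\phi_{ij}$ has a nondegenerate minimum at $X$. Hence (4) holds with $\theta=1/2$.

The map $\pi$ is a homeomorphism from $\Omega$ onto the set of interior exact factorizations. So Theorem 2 realizes every nonempty compact connected subset of that set.

Conversely, the map (1) is continuous and fixes the stationary points. Every orbit is bounded and has only stationary limit points, so its steps tend to zero. Its limit set is therefore nonempty, compact and connected.

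(b) Choose unit vectors $u,v$ with $u^TW^*=0$ and $H^*v=0$. Add $\pm au$ to the two equal columns, and $\pm av^T$ to the corresponding rows. The product becomes $X+2a^2uv^T$. Hence $D\asymp a^4$ and $\|\nabla D\|=O(a^3)$, so $\theta(p^*)\ge3/4$.

For the reverse inequality, take any $(W,H)$ near $p^*$. Let $s$ be the largest singular value of $WH-X$, with unit singular vectors $u,v$. Put $\eta=\|Hv\|+\|W^Tu\|$. Then $\|\nabla D\|\ge s\eta$, and both $Xv$ and $X^Tu$ are $O(\eta+s)$. With $X^\dagger$ denoting the pseudoinverse,

$$s=(W^Tu)^T(Hv)-(X^Tu)^TX^\dagger(Xv)=O(\eta^2+s^2).$$

For small $s$, this gives $s\le C\eta^2$. Hence $D^{3/4}\le Cs^{3/2}\le C\|\nabla D\|$. □

### 4.6. Proof of Theorem 3

Consider an entry $w$ with ratio $R$. The summand $u$ in (3) is a parabola with vertex at $wR$. Before truncation, (6) proposes the point

$$z=w+\frac{2}{1+(R-1)^2}(wR-w).$$

If $R=1$, keep $u$. Otherwise $u(z)<u(w)$, so there is a strictly convex parabola $q$ with vertex at $z$ such that $q(z)>u(z)$ and $q(w)<u(w)$.

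Replace $u$ by $q+\chi(u-q)$, where $\chi$ is convex, $C^1$, and equal to $\max(0,\cdot)$ outside a small interval around zero. The new summand is strictly convex and majorizes $u$. It agrees with $u$ near $w$ and with $q$ near $z$, so its minimizer is $z$. This minimizer is continuous in the base point and satisfies $0<z\le2wR$. Admissibility follows.

For the stated initial point, both matrices remain constant. Let their entries be $w$ and $h$, and put $x=wh-1$. Each half-step divides one variable by $1+2x+2x^2$ and truncates at $\epsilon$. Since $D$ is proportional to $x^2$, the value $|x|\le1/5$ is nonincreasing. It tends to zero because limit points are stationary and $\epsilon<1$.

Without truncation, the new value of $x$ is

$$x^+=-x\Big(1-\frac{2x^2}{1+2x+2x^2}\Big).\tag{16}$$

Thus $x$ changes sign, and $|x^+|\ge|x|(1-4x^2)$.

Both variables remain fractions with odd denominators, since $1+2x+2x^2$ has an odd numerator. Immediately after a truncation, $wh$ has an even numerator and so differs from $1$. Together with (16), this shows that $x$ never vanishes.

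Suppose that truncations eventually cease. Then the same variable is always updated when $x>0$. It is bounded below, so $\sum|x|<\infty$. But $|x^+|\ge|x|(1-4x^2)$ then keeps $|x|$ away from zero, a contradiction.

Finally, consider a late truncation, say of $w$, so that $h$ is close to $1/\epsilon$. If $x>0$ afterwards, then by (16) $h$ decreases and $w$ increases until $h$ is truncated. If $x<0$, the next $H$-step makes $x>0$ and the next $W$-step leaves $w=\epsilon$, which returns us to the first case.

The sequence thus travels between $w=\epsilon$ and $h=\epsilon$ infinitely often. Its steps tend to zero and $wh\to1$, so its limit set is the entire arc. □

## 5. Conclusion

The conclusion of [5] cannot be strengthened to convergence of the whole sequence, even for Euclidean distance and a rational multiplicative update. Under Assumption 1, an $\alpha$-smooth auxiliary function restores convergence whenever $\alpha$ exceeds the one-sided Łojasiewicz exponent at a limit point. This requirement is exact near interior stationary points that satisfy (5) or have exponent $1/2$. At other stationary points, including those with entries equal to $\epsilon$, we have proved only that it is sufficient.

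## References

[1] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *Advances in Neural Information Processing Systems*, vol. 13, pp. 556–562, 2001.

[2] Z. Yang and E. Oja, "Unified development of multiplicative algorithms for linear and quadratic nonnegative matrix factorization," *IEEE Trans. Neural Networks*, vol. 22, pp. 1878–1891, 2011.

[3] N. Gillis and F. Glineur, "Nonnegative factorization and the maximum edge biclique problem," arXiv:0810.4225, 2008.

[4] N. Takahashi and R. Hibi, "Global convergence of modified multiplicative updates for nonnegative matrix factorization," *Comput. Optim. Appl.*, vol. 57, pp. 417–440, 2014.

[5] N. Takahashi, J. Katayama, and J. Takeuchi, "A generalized sufficient condition for global convergence of modified multiplicative updates for NMF," in *Proc. NOLTA2014*, 2014.

[6] N. Takahashi, J. Katayama, M. Seki, and J. Takeuchi, "A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization," *Comput. Optim. Appl.*, vol. 71, pp. 221–250, 2018.

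[7] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM J. Optim.*, vol. 23, pp. 1126–1153, 2013.

[8] R. Zhao and V. Y. F. Tan, "A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization," arXiv:1609.00951, 2016.

[9] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, pp. 531–547, 2005.

[10] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[11] J. Bolte and E. Pauwels, "Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs," *Math. Oper. Res.*, vol. 41, pp. 442–465, 2016.

[12] V. Leplat, "Joint majorization-minimization for nonnegative CP and Tucker decompositions under β-divergences: Unfolding-free updates," arXiv:2602.14683, 2026.

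[13] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, pp. 553–603, 2022.

[14] R. A. Boyles, "On the convergence of the EM algorithm," *J. Roy. Statist. Soc. Ser. B*, vol. 45, pp. 47–50, 1983.

[15] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, pp. 1205–1223, 2007.

[16] P. R. Garabedian, "Estimation of the relaxation factor for small mesh size," *Math. Tables Aids Comput.*, vol. 10, pp. 183–185, 1956.

[17] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity," *Trans. Amer. Math. Soc.*, vol. 362, pp. 3319–3363, 2010.

[18] H. Hironaka, "Subanalytic sets," in *Number Theory, Algebraic Geometry and Commutative Algebra*, pp. 453–493, Tokyo: Kinokuniya, 1973.
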